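# Independent Learning Amplifies Performative Effects Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

In a performative Markov Potential Game (MPG), the environment reacts to the deployed joint policy with a strength measured by a sensitivity $\delta$. Independent policy gradient ascent (IPGA) is known to tolerate such reactions on average. We determine how well its *last iterate* tolerates them. In every performative MPG with sufficient exploration, the limiting stability gap is at most $K\sqrt\delta$, where $K$ is singly exponential in the size of the game. No assumption on the equilibria is needed. Both the exponential factor and the square root are necessary: in $n$-agent network games, the worst limiting gap is of order $\min\{1,2^{\Theta(n)}\sqrt\delta\}$. In particular, a reaction of strength $2^{-n}$ to a single agent can cause a constant gap again and again, for a broad class of learning rules. Independent natural policy gradient (INPG) is more fragile still. In a fixed three-agent game, arbitrarily weak reactions give it constant performative regret.

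## 1 INTRODUCTION

Multi-agent systems often keep learning after deployment, while their environment adapts to them. Sahitaj et al. (2025) formalized this situation through performative MPGs and asked how the adaptation affects standard learning algorithms. For IPGA they obtained a best-iterate guarantee. Their finite-time last-iterate result concerns a surrogate method in a special class of games, and they left the general case open.

The distinction matters because every iterate is deployed. A good iterate somewhere in the past does not show that the system has settled. One would like to know that weak performative effects eventually keep *all* deployed policies close to stability.

For IPGA this is true, but "weak" must mean exponentially weak. Interacting learners can act as a gear train. They accumulate many tiny pushes from the environment and then release them at once. We contribute the following results.

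- **Last-Iterate Guarantee:** We bound the limiting gap of IPGA in general performative MPGs, uniformly over games of a given size.
- **Exponential Amplification:** Sensitivity $2^{-n}$ causes recurring constant gaps for every rule that satisfies two standard ascent inequalities. Decreasing the step sizes does not help if their sum diverges.
- **Matching Lower Bound:** In network games, the upper bound is tight for all $\delta$, up to the base of the exponential.
- **Natural Policy Gradient:** Unregularized INPG has no regret bound that depends only on the size of the game and vanishes with $\delta$.

**Table 1:** Long-run behavior with exact gradients. Here $d$ is the number of policy parameters. Polynomial factors are omitted from the upper bounds.

| Algorithm | Games | Theorem | Result |
|---|---|---|---|
| IPGA | all | 1 | $\limsup\mathrm{Gap}\le 2^{\mathrm{poly}(d)}\sqrt\delta$ |
| IPGA | network | 1 | $\limsup\mathrm{Gap}\le \sqrt{2^d\delta}$ |
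| Responsive rules | path, 7 actions | 2 | $\limsup\mathrm{Gap}=\Omega(1)$ at $\delta=2^{-n}$ |
| IPGA | network, $d=O(n)$ | 3 | $\limsup\mathrm{Gap}=\Omega(\min\{1,\sqrt{2^n\delta}\})$ |
| INPG | three agents | 4 | $\liminf\mathrm{PReg}\ge1/6$ for every $\delta>0$ |

## 2 RELATED WORK

**Markov Potential Games.** Leonardos et al. (2022) and Ding et al. (2022) analyze independent policy gradient methods in static MPGs. Guo et al. (2023) bound the average gap in approximately potential games. For near-potential normal-form games, Candogan et al. (2013) bound the limiting gap of pure better-response dynamics by the perturbation times the number of action profiles. They also treat fictitious play for sufficiently small perturbations. A recent preprint (arXiv:2612.40623) gives last-iterate guarantees in Markov $\alpha$-potential games for a different algorithm, with a specially tuned adaptive step size. We study the unmodified gradient methods.

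**Performative Prediction and Reinforcement Learning.** Performative stability is due to Perdomo et al. (2020) and was brought to reinforcement learning by Mandal et al. (2023). Anagnostides et al. (2026a) prove that it is PPAD-hard in general. Farina and Perdomo (2026) obtain stability for mixtures of iterates. Mandal (2026) does so in performative MPGs, up to an error linear in the sensitivity. Our lower bounds apply to games in which good mixtures and good iterates are easy to find.

**Biased Gradient Methods.** Tadić and Doucet (2017) prove a square-root bound on the limiting gradient of unconstrained biased gradient methods, with a constant that depends on the objective. Bolte et al. (2024) treat semialgebraic objectives. Theorem 1 follows their use of near-critical values, an idea going back to Yomdin (1983), and makes the constant uniform over games.

The lower bounds are our main contribution. The gear train is related to the exponentially long ascents on paths of Kaznatcheev et al. (2020), but it is driven against the potential. Theorem 4 combines the outward spiral of multiplicative weights (Bailey and Piliouras, 2018) with their long memory, which also underlies the lower bounds of Anagnostides et al. (2026b).

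## 3 FORMAL SETTING

### 3.1 Performative Markov Potential Games

There are $n$ agents, $S$ states, action sets of sizes $A_i$, a discount factor $\gamma$ and an initial distribution $\rho$. The set $\Pi$ of stationary product policies lies in $\mathbb R^d$, where $d=S\sum_iA_i$. Deploying $\bar\pi\in\Pi$ induces a Markov game $\mathcal G(\bar\pi)$ with rewards in $[0,1]$ and values $V^\pi_{i,\bar\pi}$. Each $\mathcal G(\bar\pi)$ is an MPG: a unilateral deviation changes the deviator's value and a common potential by the same amount.

Let $Q_{\bar\pi}(\pi)\in\mathbb R^d$ collect the action values of $\pi$ in $\mathcal G(\bar\pi)$. Its entry $(i,s,a)$ is agent $i$'s value of action $a$ at state $s$, averaged over the other agents' actions.

**Assumption 1 (Sensitivity).** For all $\pi,\bar\pi,\bar\pi'\in\Pi$,
$$\|Q_{\bar\pi}(\pi)-Q_{\bar\pi'}(\pi)\|_\infty\le\delta\|\bar\pi-\bar\pi'\|_2 .$$

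The sensitivity assumption of Sahitaj et al. implies this with $\delta=\delta_{r,p}$, by the proof of their Lemma 2. We also use their exploration assumption.

**Assumption 2 (Exploration).** In every induced game, every policy gives every state discounted visitation probability at least $1/M$.

A *network game* has one state and $\gamma=0$. In each of its induced games, an agent's reward is a term depending on its own action plus pairwise terms, each shared with one neighbor. The sum of all terms is a potential.

### 3.2 Solution Concepts

The stability gap and the performative regret are
$$\mathrm{Gap}(\pi)=\max_i\max_{\pi_i'}\Big(V_{i,\pi}^{\pi_i',\pi_{-i}}(\rho)-V_{i,\pi}^{\pi}(\rho)\Big),\qquad \mathrm{PReg}(T)=\frac1T\sum_{t=1}^T\mathrm{Gap}(\pi^t).$$
A policy with gap at most $\epsilon$ is an $\epsilon$-*performatively stable equilibrium*.

### 3.3 Learning Rules

Write $Q^t=Q_{\pi^t}(\pi^t)$ and $\Delta^t=\pi^{t+1}-\pi^t$. At each state, the two algorithms update as follows, where $\mathrm{Proj}$ is Euclidean projection onto the simplex:
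$$\text{IPGA: }\ \pi_i^{t+1}=\mathrm{Proj}(\pi_i^t+\eta Q_i^t),\qquad \text{INPG: }\ \pi_i^{t+1}(a)\propto\pi_i^t(a)\,e^{\eta Q_i^t(a)/(1-\gamma)}.$$

In a network game, let $\mathrm{gap}_i^t=\max_aQ_i^t(a)-\langle\pi_i^t,Q_i^t\rangle$.

**Definition 1.** A sequence of policies is $\kappa$-*responsive* with step sizes $\eta_t>0$ if, for all $i$ and $t$,
$$I_i^t:=\langle Q_i^t,\Delta_i^t\rangle\ \ge\ \max\Big\{\|\Delta_i^t\|_2^2/\eta_t,\ \ \kappa\eta_t(\mathrm{gap}_i^t)^2\Big\}.\tag{1}$$

These are the inequalities behind the usual $O(1/\epsilon^2)$ best-iterate bounds. Agents may use different rules, and the rules may have memory.

IPGA is $\tfrac14$-responsive when $\eta\|Q_i^t\|_2\le\frac12$. Indeed, optimality of the projection gives the first bound in (1). It also gives $\mathrm{gap}_i\le\sqrt2\|\Delta_i\|_2/\eta+I_i\le2\sqrt{I_i/\eta}$. Moving a fraction $\eta\,\mathrm{gap}_i/2$ of the way to a best response, as in conservative policy iteration, is $\frac12$-responsive.

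## 4 INDEPENDENT GRADIENT METHODS

Complete proofs are in Appendix A. We do not optimize constants.

### 4.1 Last-Iterate Guarantee

**Theorem 1.** *Under Assumptions 1 and 2, there is $\Lambda=\mathrm{poly}(d,M,\frac1{1-\gamma})$ such that IPGA with any $\eta\in(0,1/\Lambda]$ and any initial policy satisfies*
$$\limsup_{t\to\infty}\mathrm{Gap}(\pi^t)\le\Lambda\sqrt{N\delta}.$$
*Here $N=2^{\mathrm{poly}(d)}$ in general, and $N=2^d$ in network games.*

*Proof sketch.*

- The potential of a reference game can fall only near its approximate equilibria.
- Their potential values form a set of measure $O(N\delta)$, which bounds how far the potential can fall.
- A gap of size $g$ makes the potential rise by $\Omega(g^2)$. This can recur only if $g^2=O(N\delta)$.

With one agent, the same argument gives a limiting gap of $\mathrm{poly}\cdot\delta$. The next result shows that the factor $N$ reflects a real effect of interaction between agents.

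### 4.2 Exponential Amplification

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for every $\kappa\in(0,1]$ and all sufficiently large $n$. There is a network game on a path of $n$ agents, with seven actions each and sensitivity $\delta\le2^{-n}$, such that:*

1. *Only the reward of agent 1 is performative, and it reacts only to agent 1's policy.*
2. *Consider any $\kappa$-responsive sequence with $\eta_t\le c$ that starts sufficiently near a maximizer of the non-performative potential. Every interval of rounds with $\sum\eta_t\ge16^n/(c\kappa)$ contains an iterate with $\mathrm{Gap}(\pi^t)\ge c$.*

Hence no responsive rule with small, non-summable steps has a guarantee of the form $\mathrm{Gap}(\pi^T)\le\mathrm{poly}(n)\,\delta^a+o_T(1)$, for any $a>0$. The large gaps recur at intervals polynomial in $1/\delta$ when the step size is constant.

*Proof sketch.*

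- Actions lie on a circle. Interior edges make an agent advance once for every two steps of its predecessor.
- The stakes roughly double along the path, so interior agents are nearly indifferent to advancing.
- The environment pushes agent 1 gently around its circle. The dynamics stay in a region without stable equilibria, so agent 1 turns forever.
- The last agent must then turn as well, and each of its moves exposes a constant gap.

Appendix A.4 gives two variants with exponentially small sensitivity. One starts IPGA from the uniform policy. The other uses the exact sensitivity norm of Sahitaj et al.

### 4.3 Matching Lower Bound

**Theorem 3.** *There are absolute constants $c,m,n_0>0$ such that, for all $n\ge n_0$ and $\delta>0$, some network game with $n$ agents, at most $m$ actions each and sensitivity at most $\delta$ has the following property. From a suitable deterministic policy, IPGA with any $\eta\in(0,c]$ satisfies*
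$$\limsup_{t\to\infty}\mathrm{Gap}(\pi^t)\ge c\min\{1,\sqrt{2^n\delta}\}.$$

Since $d\le mn$, Theorems 1 and 3 identify the worst limiting gap in these games as $\min\{1,2^{\Theta(n)}\sqrt\delta\}$, up to a constant. The proof lets the gear train operate a bistable switch. With stakes $\alpha\approx2^n\delta$, the switch jumps a distance of order $\sqrt\alpha$ under a gradient of order $\sqrt\alpha$.

### 4.4 Independent Natural Policy Gradient

**Theorem 4.** *There is a three-agent common-payoff network game with the following property. For every $\delta>0$, one can add a reward term that is affine in the deployed policy and has sensitivity at most $\delta$, such that INPG from the uniform policy, with any $\eta\in(0,1]$, satisfies*
$$\liminf_{T\to\infty}\mathrm{PReg}(T)\ge1/6 .$$

In the same games, IPGA has limiting regret $O(\delta)$ and limiting gap $O(\sqrt\delta)$. The worst-case ranking of the two methods is thus the reverse of the one observed experimentally by Sahitaj et al. Their regret bound for unregularized INPG assumes that the probability of an optimal action stays bounded away from zero. Here, arbitrarily weak performativity destroys that property.

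## 5 CONCLUSION

The last iterate of IPGA is robust to performative effects, but in the worst case only to exponentially small ones. Averaged guarantees do not detect this, because the large gaps are rare. Unregularized INPG can fail even on average.

Our lower bounds do not cover regularized rules or rules that ignore small advantages. The construction for Theorem 3, unlike that for Theorem 2, uses pairs of identically initialized agents. It remains open whether generic initialization improves the square root, and how large the amplification can be with two agents and many states.

## A PROOFS AND DERIVATIONS

Unmarked norms are Euclidean. In the lower bounds, rewards lie in an interval of constant length. Rescaling them to $[0,1]$ changes gaps, sensitivities and step sizes by constant factors.

### A.1 Last-Iterate Guarantee: Proof of Theorem 1

Fix the reference game $\mathcal G(\pi^0)$. Let $\Phi$ be its potential at $\rho$, let $Q=Q_{\pi^0}$, and put
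$$G(\pi)=\max_{i,s}\Big(\max_aQ_{isa}(\pi)-\langle\pi_{is},Q_{is}(\pi)\rangle\Big).$$
By the policy gradient theorem, the gradient of $\Phi$ along $\Pi$ has entries $\nu_s(\pi)Q_{isa}(\pi)$, where $(1-\gamma)\nu$ is the visitation distribution (Leonardos et al., 2022).

Choose $L=\mathrm{poly}(d,M,\frac1{1-\gamma})\ge1$ so that $1/L\le\nu_s\le L$, $\|Q\|\le L$, and $\Phi,\nabla\Phi,Q,G$ are $L$-Lipschitz. This is possible because the resolvent $(I-\gamma P^\pi)^{-1}$ has row sums $1/(1-\gamma)$. Assumption 1 gives
$$\|Q^t-Q(\pi^t)\|\le\beta:=2d\delta .$$

Let $Z_\epsilon$ be the set of policies that, at each $(i,s)$, use only actions whose $Q$-value is within $\epsilon$ of the best.

**Lemma 1.** *The set $\Phi(Z_\epsilon)$ is covered by $N$ intervals of length $Ld\epsilon$, with $N$ as in Theorem 1.*

*Proof.* A closed face $F$ of $\Pi$ is given by a set of allowed actions at each $(i,s)$. There are at most $2^d$ faces. Let $Z_F$ consist of the $\pi\in F$ at which, for each $(i,s)$, the allowed actions have $Q$-values within $\epsilon$ of each other. These compact sets cover $Z_\epsilon$.

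At a point of $Z_F$, every direction $y$ parallel to $F$ satisfies $|\langle\nabla\Phi,y\rangle|\le L\epsilon\|y\|_1$. So $\Phi$ varies by at most $Ld\epsilon$ along any $C^1$ curve in $Z_F$ whose coordinates are monotone. In a network game, $Q$ is affine and $Z_F$ is convex. Line segments then prove the claim.

In general, $\Phi$ is, up to a constant, a signed sum of $2n$ value functions. By Cramer's rule, $\Phi$ and $Q$ are rational functions of degree $\mathrm{poly}(d)$. For $v\in\Phi(Z_F)$, let $x(v)$ be the lexicographically least point of $Z_F\cap\{\Phi=v\}$. The graph of each coordinate of $x$ is defined by a formula with two free variables and two blocks of $d$ quantifiers. The formula involves $\mathrm{poly}(d)$ polynomials of degree $\mathrm{poly}(d)$.

By effective quantifier elimination (Renegar, 1992), any such formula has a quantifier-free equivalent with $d^{O(d^2)}$ polynomials of degree $d^{O(d^2)}$, whatever its real coefficients. Each graph is thus a subset of a plane curve of degree $2^{\mathrm{poly}(d)}$. Cut this curve at its singular points and its isolated horizontal and vertical tangencies. By Bézout's theorem, this splits $\Phi(Z_F)$ into $2^{\mathrm{poly}(d)}$ points and open intervals on which all coordinates of $x$ are $C^1$ and monotone. Since $\Phi(x(v))=v$, each interval has length at most $Ld\epsilon$. ∎

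*Proof of Theorem 1.* Let $\eta\le1/(2L^2)$, $v_t=\|\Delta^t\|/\eta$ and $\Phi_t=\Phi(\pi^t)$. The projection gives $\langle Q^t_{is},\Delta^t_{is}\rangle\ge\|\Delta^t_{is}\|^2/\eta$. By smoothness,
$$\Phi_{t+1}-\Phi_t\ge\frac{\eta v_t^2}{L}-L\eta\beta v_t-\frac{L\eta^2v_t^2}2\ge\frac{3\eta v_t^2}{4L}-L\eta\beta v_t.\tag{2}$$
The projection also ensures that every action used by $\pi^{t+1}$ is within $2v_t$ of the best under $Q^t$. Therefore
$$\pi^{t+1}\in Z_{3v_t+2\beta}\qquad\text{and}\qquad G(\pi^t)\le3v_t+2\beta.\tag{3}$$

Put $\bar v=4L^2\beta$. Call a step *slow* if $v_t<\bar v$. By (2), every other step raises $\Phi$ by at least $\eta v_t^2/(2L)$. A slow step changes $\Phi$ by at most $\bar v$ and ends in $Z_{4\bar v}$. So every level that $\Phi_t$ crosses downward lies within $\bar v$ of $\Phi(Z_{4\bar v})$. By Lemma 1,
$$\limsup_t\Phi_t-\liminf_t\Phi_t\le B:=6NLd\,\bar v.\tag{4}$$

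Suppose that $G(\pi^t)\ge g>8\bar v$. As long as $G$ stays at least $g/2$, (3) gives $v_\tau\ge g/8$. Each such step raises $\Phi$ by at least $g\|\Delta^\tau\|/(16L)$. Since $\Phi$ is bounded, $G$ eventually falls below $g/2$, which requires a path of length at least $g/(2L)$. So $\Phi$ rises by at least $g^2/(32L^2)$.

If this happens for infinitely many $t$, then (4) gives $g^2\le32L^2B$. Hence
$$\limsup_tG(\pi^t)\le\max\{8\bar v,\ L\sqrt{32B}\}.$$
The performance difference lemma in $\mathcal G(\pi^t)$ gives $\mathrm{Gap}(\pi^t)\le(G(\pi^t)+2\beta)/(1-\gamma)$. This proves the theorem for $\delta\le1$. For $\delta>1$ it is trivial. ∎

Summing (2) and using (3) gives $\limsup_T\mathrm{PReg}(T)\le\mathrm{poly}\cdot\delta$. If $n=1$, every policy in $Z_\epsilon$ is $\epsilon/(1-\gamma)$-optimal. Since $\Phi$ falls only in slow steps, the limiting gap is then also $\mathrm{poly}\cdot\delta$.

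### A.2 The Gear Game

Fix $m\ge7$. Let $\theta$ be one $m$-th of a full turn, in radians, and let $\zeta=e^{\mathrm i\theta}$. Set
$$p=m^{-4},\qquad w=\frac p{100},\qquad u=\frac{w}{2^{n-3}+1},\qquad b=\frac{12u}\theta .$$
We take $n$ large enough that $b$, $nu$ and $40u$ are at most $w$.

Agents $1,\dots,n$ choose actions in $\mathbb Z_m$. Edge $k$ joins agents $k$ and $k+1$. Its ratio is $q_k=1$ for $k\in\{1,n-1\}$ and $q_k=2$ otherwise. Its *offset* is
$$o_k=(a_k-q_ka_{k+1})\bmod m\ \in\{0,\dots,m-1\}.$$
The edge is *legal* if $o_k\le q_k$. It costs $w_ko_k$ if legal and $1$ otherwise, where
$$w_1=3u,\qquad w_k=(2^{k-2}+1)u\quad(2\le k\le n-1).$$
Each agent pays the costs of its edges. Let $C(\pi)$ be the expected sum of all edge costs. Note that $w_{n-1}=w$ and $\sum_kq_kw_k\le8w$.

Write $z_k(\pi)=\sum_a\pi_k(a)\zeta^a$. Under the deployed policy $\bar\pi$, agent 1 receives the bonus
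$$f_{\bar\pi}(a)=b\,\frac{\mathrm{Im}(\zeta^a\,\overline{z})}{\max\{|z|^2,1/4\}},\qquad z=z_1(\bar\pi).$$
We have $|f|\le2b$. Where $|z_1|\ge\frac12$, the vector $f$ is the gradient of $b\arg z_1$. The map $z\mapsto\overline z/\max\{|z|^2,1/4\}$ is $4$-Lipschitz, so the sensitivity is at most $4\sqrt m\,b\le2^{-n}$.

For use in A.5, we allow agent $n$ to pay an additional *load* $\ell\in\mathbb R^m$ with $\|\ell\|_\infty\le w/4$.

**Legal moves.** Consider a unilateral change by $j\ne0$ between two profiles whose edges are all legal. For an end agent, clearly $j=\pm1$. For an interior agent $k$, edge $k$ forces $j\in[-2,2]$. Then $o_{k-1}-q_{k-1}j\in[-4,6]$. Because $m\ge7$, this integer must itself lie in $[0,q_{k-1}]$, so again $j=\pm1$. Omitting conditions on missing edges:

- The *forward* move $+1$ is legal exactly when $o_{k-1}=q_{k-1}$ and $o_k<q_k$.
- The *backward* move $-1$ is legal exactly when $o_{k-1}=0$ and $o_k>0$.

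Each agent thus has at most one legal move. A forward move changes the edge costs by $+3u$ for agent 1, by $-u$ for an interior agent, and by $-w$ for agent $n$. Backward moves have the opposite effects.

Given $\pi$, let $a^*_k$ be a most likely action of agent $k$. Call an action *good* if it is legal against the neighbors' actions in $a^*$, and *bad* otherwise. From now on, $G=\max_{k\le n}\mathrm{gap}_k$, with the bonus and the load included.

**Lemma 2.** *Suppose that $C(\pi)\le p$.*

*(a) The profile $a^*$ is legal. Each agent plays a bad action with probability at most $\min\{mp,2mG\}$.*

*(b) Each edge is illegal with probability at most $2u+31mG$.*

*(c) $G\ge u^2/25$.*

*(d) If $\ell=0$ and $G<w/(630m)$, then $\pi_n(a_n^*)\ge3/4$.*

*Proof.* (a) An illegal edge in $a^*$ would contribute at least $m^{-2}>p$ to $C$. A bad action has expected edge cost at least $1/m$, while the agent's average edge cost is at most $p$. This gives the bound $mp$. It also shows that a bad action is worse than the best action by at least $1/m-p-4w\ge1/(2m)$, which gives the bound $2mG$.

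The good actions of agent $k$ are therefore $a_k^*$ and its legal move $a$ at $a^*$, if it has one. Let $D$ be the change in edge costs caused by this move at $a^*$. Let $Y$ be the change against the neighbors' random actions. Always $|Y|\le2$ and $|Y-D|\le3$. If the neighbors play good actions, then $a_k^*$ is legal against them, and
$$Y=D\ \text{ if $a$ is legal against them},\qquad Y\ge1-4w\ge D+\tfrac12\ \text{ otherwise}.\tag{5}$$
The equality holds because legal costs are linear in the offsets.

(b) Every edge has an interior endpoint $k$. Compare $\pi_k$ with the deviation $a_k^*$. Agent $k$ and its neighbors all play good actions, except with probability $6mG$. If $y$ is the probability that the edge is illegal, then (5) gives
$$G\ge-u+\tfrac12(y-6mG)-12mG .$$
Rearranging proves (b).

(c) Agent 1 has two good actions $j$ and $j+1$, and $z_1$ lies within $2mp$ of the chord from $\zeta^j$ to $\zeta^{j+1}$. On that chord, $\mathrm{Im}((\zeta^{j+1}-\zeta^j)\overline z)=\sin\theta$. Hence
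$$f_\pi(j+1)-f_\pi(j)\ge b(\sin\theta-2mp\theta)\ge4u .$$
So, with the bonus and the load included, every legal forward move at $a^*$ gains at least $u$. Every legal backward move loses at least $u$.

We may assume $G\le u/(24m)$, since otherwise (c) holds. By (5), a legal backward move is worse than $a_k^*$ in expectation by at least $u-12mG\ge u/2$. It is therefore played with probability at most $2G/u$.

Let $k$ be the largest index such that $k=1$ or $o_{k-1}=q_{k-1}$ at $a^*$. Agent $k$ has a legal forward move and its neighbors do not. So each neighbor departs from $a^*$ with probability at most $2mG+2G/u\le4G/u$. The forward move then beats $a_k^*$ by at least $u-24G/u$. Since $\pi_k(a_k^*)\ge1/m$, we get $mG\ge u-24G/u$. As $mu\le1$, this proves (c).

(d) Suppose that both good actions of agent $n$ have probability at least $1/5$. Any action of agent $n-1$ other than $a^*_{n-1}$ is illegal against one of them. By (b), such actions have total probability $y\le5(2u+31mG)$. The expected costs of the two good actions differ by at least $w-2y$. Hence $5G\ge w/2-310mG$, contrary to the hypothesis. So one good action has probability below $1/5$, and the other has probability at least $4/5-mp\ge3/4$. ∎

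### A.3 Exponential Amplification: Proof of Theorem 2

**Lemma 3.** *Let $n$ be sufficiently large given $m$ and $\kappa$. Suppose that the $n$ agents are $\kappa$-responsive with $\eta_t\le m^{-3}$ under loads $\ell^t$, and that $C(\pi^0)\le p/2$. Suppose also that $E_t=C(\pi^t)+\langle\pi_n^t,\ell^t\rangle$ satisfies*
$$E_{t+1}-E_t\le\langle f_{\pi^t},\Delta_1^t\rangle-\tfrac34\sum_{k\le n}I_k^t.\tag{6}$$
*Then $C(\pi^t)\le p$ for all $t$. Moreover, agent $n$'s most likely actions lift to integers $X_n^t$ such that $|X_n^{t+1}-X_n^t|\le1$ and, for $s<t$,*
$$X_n^t-X_n^s\ge-20+\frac{\kappa u^4}{1250}\sum_{\tau=s}^{t-1}\eta_\tau.\tag{7}$$

*Proof.* **Invariance.** By (1),
$$\langle f_{\pi^t},\Delta_1^t\rangle\le2b\sqrt m\,\|\Delta_1^t\|\le I_1^t/4+4mb^2\eta_t .$$
So (6) gives
$$E_{t+1}-E_t\le\eta_t\big(4mb^2-\kappa G_t^2/2\big).\tag{8}$$
We show by induction that $E_t\le3p/4$, which implies $C(\pi^t)\le p$. If $E_t<p/2$, the step follows from (8). Otherwise, Lemma 2(b) gives
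$$p/2\le w/4+8w+n(2u+31mG_t),$$
so $G_t\ge p/(80mn)$. Since $b=O(2^{-n})$, the right side of (8) is then negative for large $n$.

**Gear relation.** Payoffs are at most $3$ in absolute value, so (1) gives $\|\Delta_k^t\|\le3\sqrt m\,\eta_t$. A most likely action at time $t+1$ therefore had probability above $mp$ at time $t$, and was good. So the most likely actions lift to integers $X_k^t$ that change by at most $1$ per round.

Let $o_k^t$ be the offsets of these actions. The integer $X_k^t-q_kX_{k+1}^t-o_k^t$ is a multiple of $m$ and changes by at most $5$ per round. It is therefore constant, and we choose the initial lifts to make it zero. Substituting along the path gives
$$0\le X_1^t-2^{n-3}X_n^t\le3\cdot2^{n-3}.\tag{9}$$

**Rotation.** By Lemma 2(a), $|z_1(\pi^t)|\ge0.8$, and its argument is within $1$ of $\theta X_1^t$ modulo a full turn. Also, $z_1$ moves by at most $3/m^2$ per round. So $\arg z_1$ has a continuous lift along the linearly interpolated trajectory, with values $\varphi_t$ satisfying $|\varphi_t-\theta X_1^t|\le1$. By Taylor's theorem,
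$$b(\varphi_{t+1}-\varphi_t)\ge\langle f_{\pi^t},\Delta_1^t\rangle-2bm\|\Delta_1^t\|^2\ge\langle f_{\pi^t},\Delta_1^t\rangle-I_1^t/4 .$$

Put $\Psi_t=b\varphi_t-E_t$. By (6), (1) and Lemma 2(c),
$$\Psi_{t+1}-\Psi_t\ge\tfrac12\sum_kI_k^t\ge\kappa\eta_tu^4/1250 .$$
Let $W=b\theta\,2^{n-3}\in[11w,12w]$. Using (9), $b\le w$ and $|E_t|\le75w$, we get
$$|\Psi_t/W-X_n^t|\le3+76/11\le10 .$$
Since $W\le1$, (7) follows. ∎

*Proof of Theorem 2.* Take $m=7$ and no load. The non-performative potential is $-C$. Its maximum is $0$, so $\{C\le p/2\}$ is a neighborhood of its maximizers. The Hessian of $C$ has norm at most $2m$, and hence
$$C(\pi^{t+1})-C(\pi^t)\le\langle f_{\pi^t},\Delta_1^t\rangle-\sum_kI_k^t+m\|\Delta^t\|^2 .$$
Together with (1), this implies (6).

By (7), agent $n$'s most likely action changes in every interval with $\sum\eta_t>25000/(\kappa u^4)=\Theta(16^n/\kappa)$. Steps are short, so the most likely action cannot have probability at least $3/4$ both just before and just after a change. By Lemma 2(d), one of these two iterates has gap at least $w/(630m)$. This is an absolute constant. ∎

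### A.4 Two Variants of Theorem 2

**Uniform initialization.** Attach $60$ binary helpers to each agent $k$. A helper's action $1$ costs it $\varsigma=p/(240n)$. If $a_k\ne0$, that action also incurs a cost of $1$ shared with agent $k$. Run IPGA from the uniform policy with $\eta$ below a small constant.

A helper's probability of action $1$ falls by between $\eta\varsigma/2$ and $\eta$ per round until it vanishes. So it is at least $1/4$ for the first $1/(4\eta)$ rounds. During that time, action $0$ beats agent $k$'s other actions by at least $12$. Hence $\pi_k(0)$ rises by at least $6\eta$ per round until it reaches $1$.

At that point the total cost, including helpers, is at most $p/4$. As in (8), it rises by at most $4mb^2\eta$ per round. All helpers reach action $0$ permanently within $2/(\eta\varsigma)$ further rounds. For large $n$ we then have $C\le p/2$, and the proof of Theorem 2 applies.

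**Euclidean reward sensitivity.** Sahitaj et al. use the Euclidean norm of the whole reward table. Let $\mathcal L$ be the event that edges $2,\dots,n-1$ are legal. Replace the bonus by the following one, paid to all agents:
$$f_{\bar\pi}(a_1)\,\mathbf 1_{\mathcal L}(a)\big/\max\{\Pr\nolimits_{\bar\pi}(\mathcal L),1/2\}.$$
Every induced game is still a potential game. On $\{C\le p\}$, agent 1's action values are unchanged. Those of the other agents are also unchanged, because $\langle\pi_1,f_\pi\rangle=0$. So the proof of Theorem 2 applies.

The new table has $O(3^n)$ nonzero entries, each $O(\sqrt n\,2^{-n})$-Lipschitz. Their sensitivity parameters are therefore $\omega_p=0$ and $\omega_r=O(\sqrt n\,(\sqrt3/2)^n)$.

### A.5 Matching Lower Bound: Proof of Theorem 3

We use $n+4$ agents, which affects only the constant $c$. Set
$$m=10^6,\qquad\epsilon=10^{-3},\qquad\alpha=\min\{10^{-4}/m,\ 2^n\delta\},\qquad\sigma=\sqrt{\alpha w/32}.$$
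Multiply all costs and the bonus of the gear game by $\alpha$. The sensitivity is then at most $\delta$.

Add four agents with actions $\chi,\chi',\psi,\psi'\in\{0,1\}$. With $\lambda(a)=(1-\cos\theta a)/2$, add the pairwise rewards
$$R=\sigma\lambda(a_n)(\chi+\chi')+\sigma(1-\lambda(a_n))(\psi+\psi')-\chi\chi'-\psi\psi'-\tfrac32(\chi+\chi')(\psi+\psi').$$
Start every agent at action $0$, and let $\eta\le m^{-3}$.

By symmetry, $\chi$ and $\chi'$ always have the same mean, say $\sigma x$. Likewise $\psi$ and $\psi'$ have mean $\sigma y$. Let $\lambda_t$ be the mean of $\lambda(a_n)$ and put $h=\eta/2$. The IPGA updates are
$$x\leftarrow(x+hg_x)_+,\quad g_x=\lambda_t-x-3y,\qquad\quad y\leftarrow(y+hg_y)_+,\quad g_y=1-\lambda_t-y-3x .$$
By induction $x,y\le1$. The gap of agent $\chi$ is at least $\sigma g_x/2$, and that of agent $\psi$ is at least $\sigma g_y/2$. It suffices to show that $\max\{g_x,g_y\}>\epsilon$ infinitely often.

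**The gears keep turning.** Divide all rewards by $\alpha$. The gear agents then run IPGA with step $\alpha\eta$ under the load $\ell(a)=-\mathbb E[R\mid a_n=a]/\alpha$. This load satisfies $\|\ell\|_\infty\le8\sigma^2/\alpha=w/4$.

The total cost $E=C-\mathbb E[R]/\alpha$ has Hessian norm at most $4m/\alpha$. All $n+4$ agents satisfy $I_k\ge\|\Delta_k\|^2/(\alpha\eta)$. So (6) holds, and Lemma 3 applies with $\kappa=1/4$.

Thus $X_n^t\to\infty$ in unit steps, and it never falls by more than $20$. By Lemma 2(a), $|\lambda_t-\lambda(X_n^t)|\le10^{-5}$. For a large integer $j$, let $t_0$ and $t_1$ be the first times at which $X_n^t$ equals $jm$ and $jm+m/2$. Then
$$\lambda_{t_0}\le\epsilon,\qquad\lambda_{t_1}\ge1-\epsilon,\qquad\lambda_t\ge\lambda_s-\epsilon\quad(t_0\le s\le t\le t_1).\tag{10}$$
The step bound in Lemma 3 also gives $|\lambda_{t+1}-\lambda_t|\le3m\alpha h\le\epsilon h$.

**The switch must jump.** Suppose that $g_x,g_y\le\epsilon$ at all late times. Then $x$ and $y$ rise by at most $\epsilon h$ per round. If $y^{t+1}>0$, the update gives
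$$g_y^{t+1}\ge(1-h)g_y^t-4\epsilon h .$$
If in addition $y^t=0$, then $g_y^t>0$. So the quantity $\mathbf 1[y^t>0]\max\{0,-g_y^t-4\epsilon\}$ contracts by a factor $1-h$ in each round. The same holds for $x$. Hence, at all late times,
$$x>0\ \Rightarrow\ g_x\ge-5\epsilon,\qquad y>0\ \Rightarrow\ g_y\ge-5\epsilon.\tag{11}$$

At $t_0$ we have $x=0$. Otherwise (11) would give $x+3y\le6\epsilon$, and so $g_y\ge1-19\epsilon$. Symmetrically, $y=0$ at $t_1$, so $x\ge1-2\epsilon$ at that time.

Let $s$ be the last time in $[t_0,t_1]$ with $x=0$. Then $g_x^s>0$, so $\lambda_s>3y^s\ge3(1-\lambda_s-\epsilon)$. This gives $\lambda_s>0.749$. At some time $t\in(s,t_1]$ we have $x\in[0.25,0.26]$, and $\lambda_t\ge0.74$ by (10). There are two cases at that time.

- If $y=0$, then $g_x\ge0.48>\epsilon$.
- If $y>0$, then $3g_y-g_x=3-4\lambda_t-8x<-1$. But (11) and $g_x\le\epsilon$ give $3g_y-g_x\ge-16\epsilon$.

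Both cases are contradictions. So $\limsup_t\mathrm{Gap}(\pi^t)\ge\sigma\epsilon/2=\Omega(\sqrt\alpha)$. ∎

### A.6 Natural Policy Gradient: Proof of Theorem 4

Let $a_1,a_2\in\{-1,1\}$ and $a_3\in\{-1,0,1\}$. Write $\mu_i$ for the mean of $a_i$, and $\bar\mu_i$ for its mean under the deployed policy. The common reward is
$$a_1a_3-\tfrac12|a_3|+b\big(a_1(\bar\mu_2+0.1)-a_2\bar\mu_1\big),$$
where $b>0$ is sufficiently small. The sensitivity is $O(b)$ and rewards lie in $[-2,1]$. So it suffices to prove a lower bound of $1/2$ before rescaling.

Put $\mu_1=\tanh x$, $\mu_2=\tanh y$ and $h=\eta b$. Then $x_0=y_0=0$, and INPG reads
$$x_{t+1}=x_t+h(\tanh y_t+0.1)+\eta\mu_3^t,\qquad y_{t+1}=y_t-h\tanh x_t .$$
Let $U_t=\sum_{\tau<t}\tanh x_\tau=-y_t/h$. Agent 3 gives weight $1$ to action $0$ and weights $e^{\pm\eta U_t-\eta t/2}$ to actions $\pm1$.

Consider the strictly convex, coercive function
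$$H(x,y)=\log\cosh x+\log\cosh y+0.1y .$$
Its minimum lies in $(-0.006,-0.005)$. Without the term $\eta\mu_3^t$, the step is orthogonal to $\nabla H$ and raises $H$ by an amount in $[0,2h^2]$. That term changes $H$ by at most $\eta|\mu_3^t|$.

**Agent 3 abandons its nonzero actions.** We show by induction that $|U_t|\le t/4$. Assume this for all $\tau<t$, and let $x^*_\tau=\max_{s\le\tau}|x_s|$. For $\tau<t$,
$$\eta|\mu_3^\tau|\le2\eta e^{-\eta\tau/2}\sinh(\eta|U_\tau|)\le\beta_\tau x_\tau^*,\qquad\beta_\tau:=2\eta^2\tau e^{-\eta\tau/4}.$$
We have $\sum_\tau\beta_\tau\le32$ and $x^*_{\tau+1}\le(1+\beta_\tau)x_\tau^*+2h$. Hence $x_\tau^*\le2e^{32}h\tau$. Since $\sum_\tau\tau\beta_\tau=O(1/\eta)$, it follows that
$$\sum_{\tau<t}\eta|\mu_3^\tau|=O(b)\le0.001,$$
uniformly in $\eta$ and $t$. Therefore, for all $\tau\le t$,
$$-0.001\le H(x_\tau,y_\tau)\le2h^2\tau+0.001.\tag{12}$$

If $h^2t\le0.001$, then (12) gives $\log\cosh x_\tau\le0.009$. So $|x_\tau|\le1/4$ for all $\tau\le t$, and $|U_t|\le t/4$. If $h^2t>0.001$, then (12) gives $0.9|y_t|\le2h^2t+1\le1002h^2t$. So $|U_t|\le1200ht\le t/4$ for small $b$. This completes the induction, and shows that $\pi_3^t(0)\to1$.

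**Agent 1 is almost always nearly deterministic.** Up to summable errors, $H(x_t,y_t)$ is nondecreasing. Suppose it were bounded. By (12), the iterates would stay in a compact set that excludes the minimizer of $H$. On that set, strict convexity makes each orthogonal step raise $H$ by at least a fixed positive amount, a contradiction. So $H(x_t,y_t)\to\infty$.

Fix $K,J\ge1$. At late times, $|x_t|\le K$ forces $|y_t|\ge J+2$. For the next $\lceil J/h\rceil$ rounds, $y$ keeps its sign and $|y|\ge1$. Since $\mu_3^t\to0$, the variable $x$ then moves monotonically by at least $h/2$ per round. So at most $4K/h+1$ of these rounds have $|x|\le K$. As $J$ is arbitrary, the times with $|x_t|\le K$ have density zero.

It follows that the time average of $|\mu_1^t|$ tends to $1$. Agent 3's gap is at least $|\mu_1^t|-\frac12-o(1)$, so $\liminf_T\mathrm{PReg}(T)\ge\frac12$. Rescaling the rewards to $[0,1]$ gives $\frac16$. ∎
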